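# Cooperative Jamming Without Phase Knowledge over the Two-Carrier Gaussian Interference Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-user Gaussian interference channel with confidential messages. The transmitters have one antenna each and share no randomness. They know the magnitudes of the channel coefficients exactly, but none of the phases. The channel has two carriers whose cross ratios differ in magnitude.

We show that cooperative jamming can still be aligned. For all link strengths, one Gaussian scheme, secure for every value of the phases, gives both users one fifth of their single-user outer bounds on secure generalized degrees of freedom (GDoF). Hence a user can have positive secure GDoF without phase knowledge exactly when it can with phase knowledge.

For the symmetric channel with interference-to-signal ratio $\alpha$, we determine the best secure sum GDoF of wiretap coding with Gaussian inputs of any block length and covariance. It is $\max\{2(1-\alpha),2/5\}$ for $\alpha\le1$ and $\frac25(2-\alpha)^+$ for $\alpha\ge1$. Within this class, jamming helps exactly when $4/5<\alpha<2$. At $\alpha=1$, the value $2/5$ remains optimal when pulse amplitude modulation (PAM) inputs are allowed. For arbitrary codes at $\alpha=1$, we prove only that the optimum lies in $[2/5,2/3)$, whereas $2/3$ is achievable with phase knowledge.

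## I. Introduction

Information-theoretic secrecy goes back to Shannon [1]. Its theory for noisy channels was built by Wyner [2], Csiszár and Körner [3], and Leung-Yan-Cheong and Hellman [4]. In a network, one transmitter can protect the message of another by sending noise [5], [6]. This cooperative jamming is most effective when it is aligned, so that it covers a message at the eavesdropper and occupies few dimensions at the intended receiver [7], [8]. With full channel state information at the transmitters (CSIT), aligned jamming attains the optimal $2/3$ secure sum degrees of freedom of the two-user interference channel, for almost all gains [8].

Chen [9] asked when jamming can be dispensed with. He studied Gaussian wiretap coding with interference treated as noise (GWC-TIN), which needs no channel phases. He proved it optimal to within a constant gap in a regime that reduces to $\alpha\le2/3$ for the symmetric channel. Beyond this threshold, jamming with full CSIT does better [10], [11]. This leaves a question in the CSIT model of [9], where strengths are known and phases need not be: can jamming help transmitters that do not know the phases?

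Earlier work suggests a negative answer. Blind cooperative jamming [12] does without the eavesdropper's channel, but it needs the intended receiver's channel exactly. When the coefficients vary in time with bounded densities, the aligned images bound of Davoodi and Jafar [13] leaves no secure degrees of freedom at equal link strengths. Under the same assumption, Chan and Jafar [14] showed that structured jamming loses its entire GDoF advantage on the Z channel. These converses do not cover a coefficient of known magnitude, whose distribution lies on a circle.

In this work we show that the answer is positive on two carriers whose cross ratios differ in magnitude. The contributions are as follows.

- For all link strengths, a five-symbol scheme with Gaussian jamming comes within a factor of five of the secure GDoF region with full CSIT. A two-symbol variant works when the phases change independently at every symbol.
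- For Gaussian signaling, we find the whole symmetric curve. GWC-TIN is optimal in this class up to $\alpha=4/5$, and the five-symbol scheme is optimal from there on.
- At $\alpha=1$, PAM inputs such as those of real interference alignment do no better. Moreover, no code of any kind recovers the full-CSIT value.

With known phases, alignment at receiver $k$ requires the transmitters to know one complex number $\omega_k$. Our scheme passes the jamming through the two carriers twice, once conjugated, so that only $|\omega_k|^2$ is needed. Sending conjugated symbols is Alamouti's device [15], and improper signaling was brought to alignment by Cadambe, Jafar and Wang [16]. Unlike blind interference alignment [17], the scheme needs no staggered coherence pattern.

The converse starts from Chen's entropy-difference bound and reuses one of his auxiliary signals [9]. Its main step writes the channel of one receiver as a multiple of the sum of two possible channels of the other. Using several copies of a receiver is standard for compound channels [18]. We also use the Kaimanovich–Vershik inequality [19], [20].

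Section II gives the model and the scheme, and Section III states the results. Sections IV and V and the appendices contain the remaining proofs. Section VI concludes. We write $I$ for mutual information, $h$ for differential entropy, $\bar u$ for the complex conjugate, and $(a)^+=\max\{a,0\}$. Logarithms are in base 2. A Gaussian vector in $\mathbb C^n$ means any Gaussian vector in $\mathbb R^{2n}$. When $k$ and $\ell$ denote the two users, $\ell\ne k$.

## II. System Model and Preliminaries

### A. Two-carrier Gaussian interference channel

On carrier $m\in\{A,B\}$, receiver $k$ observes
$$y_k^m(t)=h_{k1}^m x_1^m(t)+h_{k2}^m x_2^m(t)+z_k^m(t),\qquad h_{ki}^m=\sqrt{P^{\alpha_{ki}}}\,g_{ki}^m\,e^{j\theta_{ki}^m}.\tag{1}$$
Here $P\ge1$, $\alpha_{ki}\ge0$, and the constants $g_{ki}^m>0$ do not depend on $P$. The noises are independent $\mathcal{CN}(0,1)$. Unless stated otherwise, the phases $\theta=(\theta_{ki}^m)$ are fixed in time.

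A channel use is one symbol on one carrier. A block of $n$ uses has $n/2$ on each carrier, and its inputs satisfy $\mathbb E\|x_k\|^2\le n$. In the *symmetric* case, $\alpha_{11}=\alpha_{22}=1$ and $\alpha_{12}=\alpha_{21}=\alpha$.

Define
$$\omega_k=\frac{h_{k2}^A\,h_{k1}^B}{h_{k1}^A\,h_{k2}^B},\qquad \kappa_k=|\omega_k|^2.\tag{2}$$
The numbers $\kappa_k$ depend on neither $P$ nor $\theta$. We call the channel *selective* if $\kappa_1\ne\kappa_2$. Equivalently, the cross ratio $g_{11}^mg_{22}^m/(g_{12}^mg_{21}^m)$ differs between the carriers. This holds for almost all magnitudes.

Transmitter $k$ encodes a uniform message $w_k$ of rate $R_k$ using private randomness. The two transmitters are independent. A rate pair is *achievable without phase knowledge* if, for every $\epsilon>0$ and all large $n$, there are encoders not depending on $\theta$ such that
$$\Pr[\hat w_k\ne w_k]\le\epsilon,\qquad I(w_k;y_\ell)\le n\epsilon\qquad\text{for }k=1,2\text{ and every }\theta.$$
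The receivers know $\theta$. A GDoF pair $(d_1,d_2)$ is achievable if the rates $d_k\log P-o(\log P)$ are. With $C_{\rm sum}$ denoting the secure sum capacity without phase knowledge, we put $d_{\rm sum}=\limsup_{P\to\infty}C_{\rm sum}/\log P$.

### B. Wiretap coding with given inputs

Let $(c_1,x_1)$ and $(c_2,x_2)$ be independent pairs, where $x_k$ is an input block of length $n$ and $c_k$ is the variable that carries the codeword. The standard wiretap coding rates [6], taken at the worst phases, are
$$nR_k=\inf_\theta I(c_k;y_k)-\sup_\theta I(c_k;y_\ell\mid c_\ell).\tag{3}$$
We may assume that both are nonnegative, since replacing $c_k$ by a constant gives $R_k=0$ and does not lower $R_\ell$. We consider two classes of inputs.

- *Gaussian signaling:* each pair $(c_k,x_k)$ is jointly Gaussian. This covers Gaussian codebooks with artificial noise, power control, time division, and any real-linear precoding over time and carriers.
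- *Gaussian–PAM signaling:* each $x_k$ is a Gaussian vector plus $\sum_{i=1}^r q_ia_i$. The vectors $a_i\in\mathbb C^n$ are arbitrary, and $r=o(n\log P)$. Each $q_i$ is uniform on an interval of integers. All summands are independent, and $c_k$ is arbitrary.

The block length and the distributions may depend on $P$. We write $d_{\rm sum}^{\rm G}$ for the largest sum GDoF that (3) yields with Gaussian signaling. GWC-TIN takes $c_k=x_k$ with independent $\mathcal{CN}(0,P^{-\alpha_{\ell k}})$ entries and gives $d_k=(\alpha_{kk}-\alpha_{\ell k})^+$ [9].

### C. The cooperative jamming scheme without phase knowledge

Assume that the channel is selective.

*1) Transmitted signals.* Put $\eta=1/(2+\kappa_1^2+\kappa_2^2)$. In each block of five symbols, transmitter 1 draws jamming symbols $u,u'$, and transmitter 2 draws $v,v'$. All four are independent $\mathcal{CN}(0,\eta)$. Transmitter $k$ also sends one codeword symbol $c_k$ of average power at most $\eta$.

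| Slot | Carrier | Transmitter 1 | Transmitter 2 |
|:-:|:-:|:-:|:-:|
| 1 | $A$ | $c_1+\kappa_1u'$ | $v'$ |
| 2 | $A$ | $\kappa_2u'$ | $c_2+v'$ |
| 3 | $A$ | $u$ | $v$ |
| 4 | $B$ | $\bar u$ | $v'$ |
| 5 | $B$ | $\overline{u'}$ | $v$ |

The power constraints hold, and each transmitter uses only its own symbols. Fix a receiver $k$ and abbreviate $h_i=h_{ki}^A$ and $f_i=h_{ki}^B$. Let $y(1),\dots,y(5)$ be its observations.

*2) Removing the jamming.* Receiver $k$ computes
$$E=\frac{h_2}{f_2}\left[y(4)-\frac{f_1}{\bar h_1}\Big(\overline{y(3)}-\frac{\bar h_2}{\bar f_2}\,\overline{y(5)}\Big)\right].$$
Apart from noise, the inner parenthesis equals $\bar h_1\bar u-(\bar h_2\bar f_1/\bar f_2)u'$. Hence
$$E=h_2v'+\frac{|h_2f_1|^2}{\bar h_1|f_2|^2}\,u'+\text{noise}=h_1\kappa_ku'+h_2v'+\text{noise}.$$
This is exactly the jamming in slot $k$. Therefore
$$y(k)-E=h_{kk}^Ac_k+\tilde z,\qquad\tilde z\sim\mathcal{CN}(0,Q_k),\qquad Q_k=(1+\kappa_k)\big(1+(g_{k2}^A/g_{k2}^B)^2\big).\tag{4}$$

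*3) Masking the other message.* For $t\in\mathbb C$, shift the jamming vector $J=(u,v,u',v')$ by
$$\delta(t)=\Big(\frac{\kappa_k}{\bar\omega_k}\,\bar t,\ \ -\frac{f_1}{f_2}\,\bar t,\ \ t,\ \ -\kappa_k\frac{h_1}{h_2}\,t\Big).$$
Using $\omega_k=h_2f_1/(h_1f_2)$ and $\kappa_k/\bar\omega_k=\omega_k$, we see that $y(3)$, $y(4)$ and $y(5)$ do not change. For $i=1,2$, the observation $y(i)$ changes by $h_1(\kappa_i-\kappa_k)t$. Thus only slot $\ell$ is affected.

With $t=h_\ell c_\ell/(h_1(\kappa_\ell-\kappa_k))$, this shift has the same effect at receiver $k$ as sending $c_\ell$. The five observations therefore depend on $(c_\ell,J)$ only through $J+\delta(t)$.

The map $c_\ell\mapsto\delta(t)$ is real-linear. Since $|f_1/f_2|^2=\kappa_k|h_1/h_2|^2$, it satisfies $\|\delta(t)\|^2=\Lambda_\ell|c_\ell|^2$, where
$$\Lambda_\ell=\frac{(1+\kappa_k)\,|h_{k\ell}^A|^2}{(\kappa_1-\kappa_2)^2}\left(\frac1{|h_{k1}^A|^2}+\frac{\kappa_k}{|h_{k2}^A|^2}\right).$$
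Because $J$ is isotropic, $J+\delta(t)$ is equivalent to
$$c_\ell+\mathcal{CN}(0,\eta/\Lambda_\ell)\tag{5}$$
together with independent noise. Hence, for every $\theta$, the channel from $c_\ell$ to receiver $k$ is a degraded version of (5), even when $c_k$ is known.

*4) Secure rate.* After division by $h_{kk}^A$, channel (4) does not depend on $\theta$, and neither does (5). Each user can therefore use a single code for a scalar Gaussian wiretap channel. The secrecy capacity of that channel is the positive part of the difference of its two capacities [4]. By data processing, the code is secure for every $\theta$. The rates are
$$R_k=\frac15\Big[\log\Big(1+\frac{\eta|h_{kk}^A|^2}{Q_k}\Big)-\log(1+\Lambda_k)\Big]^+.$$
To use the carriers equally, we spend half of the time on this scheme and half, with independent messages, on the scheme with $A$ and $B$ exchanged. Since $\log(1+\Lambda_k)=(\alpha_{\ell k}-\alpha_{\ell\ell})^+\log P+O(1)$, both halves give
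$$R_k=\frac{D_k}5\log P+O(1),\qquad D_k\triangleq\big(\alpha_{kk}-(\alpha_{\ell k}-\alpha_{\ell\ell})^+\big)^+.\tag{6}$$

**Remark 1 (Known phases).** With phase knowledge, three slots suffice. The transmitters send $(c_1+\omega_1u,\,v)$ and $(\omega_2u,\,c_2+v)$ on carrier $A$, and $(u,v)$ on carrier $B$. Receiver $k$ removes the jamming by forming $y(k)-(h_2/f_2)y(3)$. Shifting $(u,v)$ by $(t,-f_1t/f_2)$ changes only slot $\ell$, by $h_1(\omega_\ell-\omega_k)t$. The steps above then give $(D_1/3,D_2/3)$ for every $\theta$.

## III. Main Results

### A. Results for arbitrary link strengths

**Theorem 1.** *Consider a selective channel with arbitrary exponents $\alpha_{ki}\ge0$, and let $D_k$ be as in (6).*

1. *The secure GDoF pair $(D_1/5,D_2/5)$ is achievable without phase knowledge.*
2. *Every achievable pair satisfies $d_k\le D_k$, even with phase knowledge.*
3. *Suppose instead that the phases are independent and uniform across links, carriers and time, and known only to the receivers. With error and leakage averaged over the phases, both $(D_1/4,0)$ and $(0,D_2/4)$ are achievable.*

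*Proof.* Part 1 is (6). Parts 2 and 3 are proved in Appendices B and C. ∎

**Corollary 1.** *On a selective channel, if $(d_1,d_2)$ is achievable with phase knowledge for some $\theta$, then $(d_1/5,d_2/5)$ is achievable without it. In particular, phase knowledge is never necessary for positive secure GDoF.*

**Example 1.** Let $\alpha_{11}=\alpha_{12}=\alpha_{21}=2$ and $\alpha_{22}=1$. GWC-TIN gives zero GDoF to both users. On a selective channel, Theorem 1 gives $1/5$ to each.

### B. Results for the symmetric channel

The next theorem is the counterpart, for Gaussian signaling without phases, of the symmetric curve in [9, Theorem 2].

**Theorem 2.** *For the symmetric selective channel, the best secure sum GDoF of Gaussian signaling without phase knowledge is*
$$d_{\rm sum}^{\rm G}=\begin{cases}2(1-\alpha),&0\le\alpha\le4/5,\\ 2/5,&4/5\le\alpha\le1,\\ \frac25(2-\alpha),&1\le\alpha\le2,\\ 0,&\alpha\ge2.\end{cases}\tag{7}$$
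*Thus, for $\alpha<2$, GWC-TIN is optimal within this class if and only if $\alpha\le4/5$. If the channel is not selective, then $d_{\rm sum}^{\rm G}=2(1-\alpha)^+$ for all $\alpha$.*

*Proof.* GWC-TIN gives $2(1-\alpha)^+$. On a selective channel, the scheme of Section II-C with Gaussian $c_k$ gives $\frac25(1-(\alpha-1)^+)^+$. The converse is Lemma 3 in Section V. ∎

For equal strengths we can go beyond Gaussian inputs. Define the integer
$$s=\Big\lceil\frac12\max_m\frac{g_{12}^mg_{21}^m}{g_{11}^mg_{22}^m}\Big\rceil.\tag{8}$$

**Theorem 3.** *Consider the symmetric selective channel with $\alpha=1$ and no phase knowledge. The best secure sum GDoF of Gaussian–PAM signaling is $2/5$. For arbitrary codes,*
$$\frac25\le d_{\rm sum}\le\frac23-\frac1{3+108s^2}.$$
*With phase knowledge, $2/3$ is achievable for every $\theta$.*

*Proof.* Achievability follows from (6) and Remark 1. The converse follows from Lemma 1, as explained in Remark 2. ∎

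## IV. Converse for Equal Link Strengths

In this section and the next, the phases are drawn independently and uniformly, once for the whole block. All information quantities are conditioned on them. The inputs are independent of the phases. Constants in $O(n)$ depend only on the exponents and the $g_{ki}^m$.

For independent pairs $(c_1,x_1)$ and $(c_2,x_2)$, define
$$\begin{aligned}T&=h(y_2|c_1)-h(y_1|c_1)+h(y_1|c_2)-h(y_2|c_2)\\&=\sum_{k=1}^2\big[I(c_k;y_k|c_\ell)-I(c_k;y_\ell|c_\ell)\big].\end{aligned}\tag{9}$$
The rates (3) satisfy $n(R_1+R_2)\le T$, because $I(c_k;y_k)\le I(c_k;y_k|c_\ell)$.

We also have $T=\sum_k[I(c_k;y_k)-I(c_k;y_\ell)]$. For an arbitrary sequence of codes, take $c_k=w_k$. Fano's inequality and secrecy then give $n(R_1+R_2)\le T+o(n)$, as in [9]. In both cases it suffices to bound $T$.

We use one elementary fact repeatedly. If $W,W'$ are independent of each other and of $(c,X)$, then
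$$0\le h(X+W+W'|c)-h(X+W|c)\le I(W';W+W').\tag{10}$$
Indeed, the difference in the middle equals $I(W';X+W+W'|c)$. In particular, changing the covariance of a Gaussian noise by a bounded factor changes entropies by $O(n)$.

Let $G_k$ be the diagonal matrix whose entries on carrier $m$ are $(g_{k1}^m/g_{k2}^m)e^{j(\theta_{k1}^m-\theta_{k2}^m)}$. For real $p,q$, put
$$y_k(p,q)=\sqrt{P^p}\,G_kx_1+\sqrt{P^q}\,x_2+z,\qquad z\sim\mathcal{CN}(0,I_n).$$
By rescaling and (10), we may replace $y_k$ by $y_k(\alpha_{k1},\alpha_{k2})$ at a cost of $O(n)$.

Finally, for a random vector $U$ with independent copies $U',U''$, define
$$\sigma(U)=h(U+sU'+sU'')-h(U).$$
For a nondegenerate Gaussian $U$, this equals $n\log(1+2s^2)$.

**Lemma 1.** *Let all four exponents equal $1$, and put $\sigma_k=\sigma(\sqrt P\,x_k+z)$. For all independent pairs $(c_k,x_k)$ and all $P\ge1$,*
$$T\le\tfrac25\,(n\log P+\sigma_1+\sigma_2)+O(n),\tag{11}$$
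$$T\le\Big(\frac23-\frac1{3+108s^2}\Big)n\log P+O(n).\tag{12}$$

**Remark 2 (Converse proof of Theorem 3).** The bound for arbitrary codes is (12). For Gaussian–PAM signaling, it suffices by (11) to show that $\sigma_k=o(n\log P)$.

Write $U=\sqrt P\,x_k+z=W+\sum_{i=1}^rq_ia_i$, where $W$ is Gaussian and $q_i$ is uniform on $\{0,\dots,K_i-1\}$. Division with remainder gives $q_i+sq_i'+sq_i''=q_i^*+K_im_i$. The $q_i^*$ are independent and uniform on the same sets, and $0\le m_i\le2s$.

Revealing all the $m_i$ costs at most $r\log(2s+1)$ bits. By (10), multiplying the covariance of $W$ by $1+2s^2$ costs at most $n\log(1+2s^2)$ bits. Hence
$$\sigma(U)\le r\log(2s+1)+n\log(1+2s^2)=o(n\log P).$$

We now prove Lemma 1. Put
$$\Phi=I(x_1;y_1|c_1)+I(x_2;y_2|c_2),\qquad\Psi=I(x_1;y_2|c_1)+I(x_2;y_1|c_2),$$
$$V=\sum_k\big[h(\sqrt P\,x_k+z)-h(z)\big],\qquad N=\sum_k\big[h(\sqrt P\,x_k+z|c_k)-h(z)\big].$$
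Up to $O(n)$, four relations hold.

- $T=\Psi-\Phi$, because $h(y_1|x_k)$ and $h(y_2|x_k)$ differ by $O(n)$.
- $T\le V-N$. To see this, drop the negative terms in the second line of (9) and use $I(c_k;y_k|c_\ell)\le I(c_k;y_k|x_\ell)$.
- $V+\Psi\le2n\log P$, because the left side is $h(y_2|c_1)+h(y_1|c_2)-2h(z)$.
- $\Psi\le N$, because $I(x_k;y_\ell|c_k)\le I(x_k;y_\ell|c_k,x_\ell)$.

The last three give $T\le2n\log P-2\Psi+O(n)$. With the first, this becomes
$$3T+2\Phi\le2n\log P+O(n).\tag{13}$$
Dropping $\Phi$ recovers the familiar bound $2/3$. We show that $\Phi$ cannot be small when the phases are unknown.

Apply Lemma 2 below with $X=\sqrt P\,x_2$ and with $B$ distributed as $\sqrt P\,x_1$ given $c_1$. Average over $c_1$, and add the same inequality with the users interchanged. The integer $s$ is unchanged by this interchange.

Bound (14) gives $\Psi\le2\Phi+\sigma_1+\sigma_2+O(n)$. Hence $T\le\Phi+\sigma_1+\sigma_2+O(n)$, and (13) yields (11).

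Bound (15) with $M=12s$, together with the power constraint and the concavity of the logarithm, gives
$$T\le\Psi+O(n)\le24s^2\Phi+\tfrac13n\log P+O(n).$$
Eliminating $\Phi$ by (13), we get $(1+36s^2)T\le(24s^2+\frac13)n\log P+O(n)$. This is (12). ∎

The following lemma, used above, is where the lack of phase knowledge enters.

**Lemma 2.** *Let $X,B\in\mathbb C^n$ have finite second moments, and be independent of each other, of $z$ and of the phases. Put $U=X+z$ and $\varphi_k=I(B;U+G_kB)$. Then*
$$\varphi_2\le2\varphi_1+\sigma(U).\tag{14}$$
*Moreover, for every integer $M\ge1$,*
$$\varphi_2\le2sM\varphi_1+\frac{2sn}{M+1}\log\Big(1+C(M+1)\frac{\mathbb E\|B\|^2}n\Big),\tag{15}$$
*where $C$ depends only on the $g_{ki}^m$.*

*Proof.* See Appendix A. ∎

## V. Converse for Gaussian Signaling

**Lemma 3.** *For the symmetric channel and jointly Gaussian pairs $(c_k,x_k)$, we have $T\le d(\alpha)\,n\log P+O(n)$, where $d(\alpha)$ is the right side of (7). If $\kappa_1=\kappa_2$, the same holds with $d(\alpha)=2(1-\alpha)^+$.*

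Since $n(R_1+R_2)\le T$, this lemma gives the converse of Theorem 2. We prove it regime by regime.

### A. Basic inequalities for $\alpha\le1$

Put $\beta=1-\alpha$. In Subsections A–C, mutual informations are divided by $n\log P$, and $\tilde h(\cdot)=(h(\cdot)-h(z))/(n\log P)$. The sign $\lesssim$ denotes an inequality up to $O(1/\log P)$. Define
$$F_k(p,q)=\tilde h(y_k(p,q)|c_1),\qquad N_k(p)=\tilde h(\sqrt{P^p}\,x_k+z|c_k),$$
$$\psi_k(p,q)=I(x_1;y_k(p,q)|c_1),\qquad\psi_k(p)=\psi_k(p,\alpha).$$
The difference $F_k(p,q)-\psi_k(p,q)$ depends only on $q$. We need four properties.

**(a)** $F_k(p,q)\le t+F_k(p-t,q-t)$ for $t\ge0$. To see this, raise the noise variance to $P^t$ and rescale.

**(b)** $\psi_k(p,q)\lesssim N_1(p)$. This follows by revealing $x_2$.

**(c)** $\psi_k(p,q)$ and $N_k(p)$ are convex and nondecreasing in $p$. For Gaussian inputs, each is a positive combination of terms $\log(1+\lambda P^p)$ with $\lambda\ge0$ independent of $p$.

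**(d)** $\psi_2(p,q)+N_1(p-q)\lesssim2\psi_1(p,q)$ for $p\ge q\ge0$.

To prove (d), take the auxiliary signal $e=\sqrt{P^{p-q}}\,x_1+\tilde z$ of [9], where $\tilde z$ is an independent copy of $z$. The vector $e-\sqrt{P^{-q}}\,G_1^{-1}y_1(p,q)$ has bounded average power, so $I(x_1;e|y_1(p,q),c_1)\lesssim0$. The chain rule then gives
$$\psi_1(p,q)\gtrsim N_1(p-q)+I(x_1;y_1(p,q)|e,c_1),$$
$$\psi_2(p,q)\le N_1(p-q)+I(x_1;y_2(p,q)|e,c_1).$$
Apply (14) conditionally on $(e,c_1)$. Since $x_2$ is Gaussian, the last term of the second line is at most twice that of the first, up to $O(1/\log P)$. This proves (d).

By (a), the first half of $T$ satisfies
$$F_2(\alpha,1)-F_1(1,\alpha)\le\beta+\tau_1,\qquad\tau_1\triangleq\psi_2(\alpha-\beta)-\psi_1(1).$$
Define $\tau_2$ by interchanging the users, and put $\tau=\tau_1+\tau_2$. Then
$$\frac T{n\log P}\lesssim2\beta+\tau.\tag{16}$$
By (d) with $(p,q)=(1,\alpha)$,
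$$2\tau_1\lesssim2\psi_2(\alpha-\beta)-\psi_2(1)-N_1(\beta).\tag{17}$$

If $\kappa_1=\kappa_2$, then $G_2$ has the law of a constant multiple of $G_1$. The numbers $\lambda$ in (c) are then scaled by a constant, so $\psi_2\lesssim\psi_1$. By monotonicity $\tau_1\lesssim0$, and likewise $\tau_2\lesssim0$. This settles the non-selective case for $\alpha\le1$.

### B. The regime $0\le\alpha\le4/5$

The point $\alpha-\beta$ is the midpoint of $\alpha-3\beta$ and $1$. In this regime $\alpha-3\beta\le\beta$. By (c) and (b),
$$2\psi_2(\alpha-\beta)\le\psi_2(1)+\psi_2(\alpha-3\beta)\lesssim\psi_2(1)+N_1(\beta).$$
So $\tau_1\lesssim0$ by (17), and likewise $\tau_2\lesssim0$. Now (16) gives the bound $2(1-\alpha)$.

### C. The regime $4/5\le\alpha\le1$

Here $\alpha\ge4\beta$. Define the slopes
$$\mu_1=\frac{\psi_2(\alpha-\beta)-N_1(\beta)}{\alpha-2\beta},\qquad\nu_1=\frac{N_1(\alpha)-N_1(2\beta)}{\alpha-2\beta}.$$
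Define $\mu_2,\nu_2$ by interchanging the users, and put $\mu=\mu_1+\mu_2$ and $\nu=\nu_1+\nu_2$.

By (b), the average slopes of both $\psi_2$ and $N_1$ on $[\beta,\alpha-\beta]$ are $\gtrsim\mu_1$. Convexity therefore gives
$$\psi_2(1)\gtrsim\psi_2(\alpha-\beta)+2\beta\mu_1,\qquad\nu_1\gtrsim\mu_1,\qquad N_1(2\beta)-N_1(\beta)\le\beta\nu_1.\tag{18}$$
Inserting the first of these into (17), and adding the bound for user 2, we obtain
$$2\tau\lesssim(\alpha-4\beta)\mu.\tag{19}$$

Next we bound the space occupied by the jamming from below and from above. Put
$$b_1(t)=\tilde h(y_1(t+\beta,t)|c_1,c_2),\qquad b_2(t)=\tilde h(y_2(t,t+\beta)|c_1,c_2).$$
These functions are convex in $t$, for the same reason as in (c).

*Lower bound.* We have
$$b_2(t)=N_2(t+\beta)+I(x_1;y_2(t,t+\beta)|c_1,c_2).$$
The last term is at least $\psi_2(t,t+\beta)$, because $c_2$ is independent of $(c_1,x_1)$. It is also $\lesssim N_1(t)$. Use the first estimate at $t=\alpha-\beta$ and the second at $t=\beta$. This gives
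$$b_2(\alpha-\beta)-b_2(\beta)\gtrsim(\alpha-2\beta)(\nu_2+\mu_1).$$
By convexity,
$$b_2(\alpha)-b_2(\beta)\gtrsim(\alpha-\beta)(\nu_2+\mu_1).\tag{20}$$

*Upper bound.* The difference $F_1(t+\beta,t)-b_1(t)$ equals $I(c_2;y_1(t+\beta,t)|c_1)$. It is nondecreasing in $t$ by data processing. Using this and then (a),
$$\begin{aligned}b_1(\alpha)-b_1(\beta)&\le F_1(1,\alpha)-F_1(2\beta,\beta)\\&=F_2(1,\alpha)-F_1(2\beta,\beta)+\psi_1(1)-\psi_2(1)\\&\le\alpha-\beta+\big[\psi_2(2\beta,\beta)-\psi_1(2\beta,\beta)\big]+\psi_1(1)-\psi_2(1).\end{aligned}$$
By (d) and (b), the bracket is $\lesssim\frac12(N_1(2\beta)-N_1(\beta))$. With (18), we get
$$b_1(\alpha)-b_1(\beta)\lesssim\alpha-\beta+\tfrac\beta2\nu_1-\tau_1-2\beta\mu_1.\tag{21}$$

Combining (20), (21) and their counterparts with the users interchanged gives
$$\tau+(\alpha+\beta)\mu+\big(\alpha-\tfrac32\beta\big)\nu\lesssim2(\alpha-\beta).$$
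Since $\nu\gtrsim\mu$, it follows that $\tau+(2\alpha-\frac\beta2)\mu\lesssim2(\alpha-\beta)$. Multiply by $\alpha-4\beta\ge0$ and use (19):
$$5(\alpha-\beta)\,\tau\lesssim2(\alpha-\beta)(\alpha-4\beta).$$
Finally, (16) yields
$$\frac T{n\log P}\lesssim2\beta+\frac25(\alpha-4\beta)=\frac25.$$

### D. The regime $\alpha\ge1$

We return to unnormalized quantities and reduce the problem to equal strengths. Put $\gamma=\alpha-1$.

Let $e_k=x_k+\sqrt{P^{-\gamma}}\,\tilde z_k$, where the $\tilde z_k$ are independent copies of $z$. Let $(\hat c_k,\hat x_k)$ be independent pairs with the centered conditional laws of $(c_k,x_k)$ given $e_k$. These pairs are Gaussian, and $\mathbb E\|\hat x_k\|^2\le nP^{-\gamma}$. Let $\hat T$ be the quantity (9) for these inputs on the channel with all four exponents equal to 1. We claim that $T\le\hat T+O(n)$.

Consider the term $k=1$ in the second line of (9), and put $\xi=x_2-\mathbb E[x_2|c_2]$. Given $c_2$, and at a cost of $O(n)$, the outputs may be written as
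$$y_1=x_1+\sqrt{P^{\gamma}}\,G_1^{-1}\xi+\sqrt{P^{-1}}\,z,\qquad y_2=x_1+\sqrt{P^{-\gamma}}\,G_2^{-1}\xi+\sqrt{P^{-\alpha}}\,z.$$
The vector $e_1-y_2$ has average power $O(P^{-\gamma})$, so $I(c_1;e_1|y_2)=O(n)$. Hence
$$I(c_1;y_1)-I(c_1;y_2)\le I(c_1;y_1|e_1)-I(c_1;y_2|e_1)+O(n).\tag{22}$$
Conditioning on $e_1$ replaces $(c_1,x_1)$ by $(\hat c_1,\hat x_1)$.

Let $\lambda_1,\dots,\lambda_{2n}$ be the principal variances of $\xi$, in units of the variance of a real component of $z$. Then $\sum_i\lambda_i\le2n$. The residual $\hat\xi=\hat x_2-\mathbb E[\hat x_2|\hat c_2]$ has the same principal axes, with variances $\hat\lambda_i=\lambda_i/(1+P^\gamma\lambda_i)$. We make three changes on the right side of (22).

- In $y_1$, replace $\sqrt{P^\gamma}\,\xi$ by $\hat\xi$. This removes noise, so the first term does not decrease.
- In $y_2$, raise the noise variance from $P^{-\alpha}$ to $P^{-1}$. The subtracted term does not increase.
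- In $y_2$, replace $\sqrt{P^{-\gamma}}\,\xi$ by $\hat\xi$. Each variance is reduced by a factor of at most $P^{-\gamma}+\lambda_i\le1+\lambda_i$. By (10), the subtracted term increases by at most $\frac12\sum_i\log(1+\lambda_i)\le n$.

The result is the term $k=1$ of $\hat T$, up to $O(n)$. The term $k=2$ is treated in the same way, which proves the claim.

Because of the power bound on $\hat x_k$, the new channel is the equal-strength channel with $P^{(2-\alpha)^+}$ in place of $P$. Bound (11) gives
$$\hat T\le\tfrac25(2-\alpha)^+\,n\log P+O(n).$$
If $\kappa_1=\kappa_2$, Subsection A at $\alpha=1$ gives $\hat T=O(n)$ instead. This completes the proof of Lemma 3. ∎

## VI. Conclusion and Discussion

On two carriers whose cross ratios differ in magnitude, independent single-antenna transmitters can align their jamming without knowing any phase. The loss in secure GDoF is at most a factor of five for all link strengths. At equal strengths some loss is unavoidable, whatever the code. For Gaussian signaling the symmetric curve is completely determined, and jamming starts to help at $\alpha=4/5$.

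Three limitations remain. First, the matching converses hold for the signaling classes of Section II-B, and we do not know whether arbitrary codes can exceed (7). At $\alpha=1$, it would suffice to prove (14) with $\sigma(U)$ replaced by $o(n\log P)$ for all inputs of power $P$. Second, on a non-selective channel we have shown only that Gaussian signaling cannot beat GWC-TIN. The question for arbitrary codes is open there, as it is on the single-carrier channel of [9]. Third, the scheme needs the two real numbers $\kappa_1,\kappa_2$ exactly, so it does not conflict with the finite-precision converses of [13], [14].

## Appendix A: Proof of Lemma 2

On carrier $m$, let $r_k^m$ be the modulus of the entries of $G_k$, and let $\phi^m$ be the phase of the entries of $G_2$. By (8), we can choose $\zeta^m$ with $\cos\zeta^m=r_2^m/(2sr_1^m)$. Let $G'$ and $G''$ have entries $r_1^me^{j(\phi^m+\zeta^m)}$ and $r_1^me^{j(\phi^m-\zeta^m)}$. Each has the law of $G_1$, and
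$$G_2=s(G'+G'').$$

*Proof of (14).* Let $U',U''$ be independent copies of $U$. Then
$$\begin{aligned}\varphi_2&=h(U+G_2B)-h(U)\\&\le h(U+sU'+sU''+G_2B)-h(U)\\&=I\big(B;\,U+s(U'+G'B)+s(U''+G''B)\big)+\sigma(U)\\&\le I(B;\,U'+G'B,\ U''+G''B)+\sigma(U)\\&\le2\varphi_1+\sigma(U).\end{aligned}$$
The first inequality holds because adding an independent vector does not lower entropy. The second is data processing. The third holds because the two observations are independent given $B$ and the phases.

*Proof of (15).* Write $G_2=\sum_{l=1}^{2s}H_l$, where each $H_l$ is $G'$ or $G''$. Let $B_{l,i}$ be independent copies of $B$, and put
$$S=\sum_{l=1}^{2s}\sum_{i=1}^MH_lB_{l,i}.$$
Then
$$\varphi_2\le h(U+S+G_2B)-h(U)=\big[h(U+S)-h(U)\big]+I(B;U+S+G_2B).$$
Add the $2sM$ summands of $S$ one at a time. By (10), each raises the entropy by at most $\varphi_1$, so the bracket is at most $2sM\varphi_1$. This is the Kaimanovich–Vershik inequality.

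For the other term, reveal $X$ and split $z=\sum_lz_l$ into $2s$ independent Gaussian parts of equal variance. Data processing and conditional independence given $B$ yield
$$I(B;U+S+G_2B)\le\sum_{l=1}^{2s}I(B;Y_l),\qquad Y_l=H_l\Big(B+\sum_{i=1}^MB_{l,i}\Big)+z_l.$$
The $M+1$ vectors inside $Y_l$ are independent and identically distributed. Therefore
$$(M+1)\,I(B;Y_l)\le I(B,B_{l,1},\dots,B_{l,M};Y_l)\le n\log\Big(1+C(M+1)\frac{\mathbb E\|B\|^2}n\Big).$$
The last step is the Gaussian maximum-entropy bound, with $C=2s\max_m(r_1^m)^2$. ∎

## Appendix B: Proof of Part 2 of Theorem 1

The deterministic form of this bound is in [9, Lemma 1], and a Gaussian form is in [21, Lemma 1]. We give the short proof for our model.

Fix $\theta$, which the transmitters may know. Let $H_{ki}$ be the diagonal matrix of the coefficients $h_{ki}^m$, and put $y'=H_{11}x_1+z_1$. Since $x_2$ is independent of $(w_1,x_1)$, Fano's inequality gives $nR_1\le I(w_1;y')+o(n)$. Hence $d_1\le\alpha_{11}$.

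Using secrecy as well,
$$\begin{aligned}nR_1-o(n)&\le I(w_1;y'|y_2)\\&\le h(y'-H_{11}H_{21}^{-1}y_2)-h(z_1)\\&\le n(\alpha_{11}+\alpha_{22}-\alpha_{21})^+\log P+O(n).\end{aligned}$$
The last step holds because $y'-H_{11}H_{21}^{-1}y_2=z_1-H_{11}H_{21}^{-1}(H_{22}x_2+z_2)$. The smaller of the two bounds on $d_1$ is $D_1$. User 2 is treated in the same way. ∎

## Appendix C: Proof of Part 3 of Theorem 1

It suffices to treat user 1. Let $u,v$ be independent $\mathcal{CN}(0,\eta)$, and let the data symbol be $c\sim\mathcal{CN}(0,\eta P^{-(\alpha_{21}-\alpha_{22})^+})$. The transmitters send $(c+\sqrt{\kappa_1}\,u,\ v)$ on carrier $A$ and $(\bar u,\ v)$ on carrier $B$. In the notation of Section II-C, receiver $k$ can form
$$\frac1{h_1}\Big(y^A-\frac{h_2}{f_2}y^B\Big)=c+\sqrt{\kappa_1}\,u-\omega_k\bar u+\text{noise}.$$

At receiver 1, write $\omega_1=\sqrt{\kappa_1}\,e^{j\phi}$. The number $e^{-j\phi/2}(u-e^{j\phi}\bar u)$ is purely imaginary. The receiver therefore obtains $\operatorname{Re}(e^{-j\phi/2}c)$ in Gaussian noise of variance $O(P^{-\alpha_{11}})$. Thus
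$$I(c;y_1|\theta)\ge\tfrac12D_1\log P-O(1).$$

At receiver 2, shifting $(u,v)$ by $(t,-f_1\bar t/f_2)$ leaves $y^B$ unchanged. It has the same effect on $y^A$ as the data symbol $c=\sqrt{\kappa_1}\,t-\omega_2\bar t$. This real-linear equation has a unique solution, and $|t|\le|c|/|\sqrt{\kappa_1}-\sqrt{\kappa_2}|$. The squared norm of the shift is then $O(P^{(\alpha_{21}-\alpha_{22})^+})|c|^2$, whose mean is bounded.

The observations depend on $c$ only through the shifted jamming vector. Hence $I(c;y_2|\theta)=O(1)$.

The channel from $c$ to $(y_1,\theta)$ and $(y_2,\theta)$ is a memoryless wiretap channel. On such a channel, every rate below the difference of the two mutual informations is achievable [3]. Each symbol $c$ takes two channel uses, which gives $d_1=D_1/4$. ∎

## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, 1949.

[2] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

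[3] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[4] S. K. Leung-Yan-Cheong and M. E. Hellman, "The Gaussian wire-tap channel," *IEEE Trans. Inf. Theory*, 1978.

[5] E. Tekin and A. Yener, "The general Gaussian multiple-access and two-way wiretap channels: Achievable rates and cooperative jamming," *IEEE Trans. Inf. Theory*, 2008.

[6] R. Liu, I. Marić, P. Spasojević, and R. D. Yates, "Discrete memoryless interference and broadcast channels with confidential messages: Secrecy rate regions," *IEEE Trans. Inf. Theory*, 2008.

[7] X. He and A. Yener, "Providing secrecy with structured codes: Tools and applications to two-user Gaussian channels," arXiv:0907.5388.

[8] J. Xie and S. Ulukus, "Secure degrees of freedom of one-hop wireless networks," arXiv:1209.5370.

[9] J. Chen, "On the optimality of secure communication without using cooperative jamming," arXiv:1706.06220.

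[10] C. Geng, R. Tandon, and S. A. Jafar, "On the symmetric 2-user deterministic interference channel with confidential messages," *Proc. IEEE GLOBECOM*, 2015.

[11] J. Chen, "Secure communication over interference channel: To jam or not to jam?" arXiv:1810.13256.

[12] J. Xie and S. Ulukus, "Secure degrees of freedom of the Gaussian wiretap channel with helpers and no eavesdropper CSI: Blind cooperative jamming," arXiv:1302.6570.

[13] A. Gholami Davoodi and S. A. Jafar, "Aligned image sets under channel uncertainty: Settling a conjecture by Lapidoth, Shamai and Wigger on the collapse of degrees of freedom under finite precision CSIT," arXiv:1403.1541.

[14] Y.-C. Chan and S. A. Jafar, "Secure GDoF of the Z-channel with finite precision CSIT: How robust are structured codes?" arXiv:2011.12947.

[15] S. M. Alamouti, "A simple transmit diversity technique for wireless communications," *IEEE J. Sel. Areas Commun.*, 1998.

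[16] V. R. Cadambe, S. A. Jafar, and C. Wang, "Interference alignment with asymmetric complex signaling: Settling the Høst-Madsen–Nosratinia conjecture," *IEEE Trans. Inf. Theory*, 2010.

[17] S. A. Jafar, "Exploiting channel correlations: Simple interference alignment schemes with no CSIT," arXiv:0910.0555.

[18] H. Weingarten, S. Shamai, and G. Kramer, "On the compound MIMO broadcast channel," *Proc. Inf. Theory Appl. Workshop*, 2007.

[19] V. A. Kaimanovich and A. M. Vershik, "Random walks on discrete groups: Boundary and entropy," *Ann. Probab.*, 1983.

[20] M. Madiman, "On the entropy of sums," *Proc. IEEE Inf. Theory Workshop*, 2008.

[21] J. Chen and C. Geng, "Optimal secure GDoF of symmetric Gaussian wiretap channel with a helper," arXiv:1812.10457.
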